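\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{\bf A Short Proof of Multivariate Concentration under Bounded
Size Biased Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and I\c{s}lak proved upper and lower tail inequalities for a
nonnegative random vector that admits a bounded size biased coupling
in every direction. We obtain both inequalities, under their
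hypotheses and with their constants, by putting one test function
into the size bias identity. No differential inequality is involved.
A truncation of the test function shows that their moment assumptions
can be reduced to finite, positive means.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the multivariate concentration
theorem of Ghosh and I\c{s}lak \cite{GI}. Let $\bW=(W_1,\dots,W_k)$
have nonnegative coordinates with means $\mu_i\in(0,\infty)$. A vector
$\bW^i$ has the \emph{$\bW$ size biased distribution in direction $i$}
when
\begin{equation}\label{sb}
  \E[W_i\,g(\bW)]=\mu_i\,\E[g(\bW^i)]
\end{equation}
for every measurable $g$ such that the two sides are defined. Under
moment assumptions recalled below, the theorem bounds the probability
that all coordinates of $\bW$ deviate upward, or all downward, provided
each $\bW^i$ can be coupled to lie within a fixed distance of $\bW$.

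Concentration inequalities for independent variables are treated at
length in \cite{BLM}. For dependent variables, Chatterjee \cite{Ch}
derived such inequalities from the exchangeable pairs of Stein's
method, and Ghosh and Goldstein \cite{GG1} derived them from bounded
size biased couplings. The multivariate upper tail bound appeared in a
preprint of Ghosh \cite[Theorem 5.1]{Gh}, and both tails in \cite{GI}.
The proof in \cite{GI} estimates the partial derivatives of the moment
generating function, by a different argument for each tail, and then
uses the mean value theorem. In one dimension, Arratia and Baxendale
\cite{AB} both simplified and sharpened \cite{GG1}; see \cite{BGI} and
\cite{CGJ} for further developments. Their argument, applied to a
linear combination of the coordinates, is the shortest earlier route
to the multivariate theorem that we know. It integrates a differential
inequality, optimizes the resulting Chernoff bound, and then compares
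that bound with the desired one.

Our proof omits these steps. We center the linear combination so that,
after scaling, it becomes a variable $Y$ for which \eqref{sb} gives
$\E[Ye^Y]\le0$. Since $e^Y\le1+Ye^Y$, it follows at once that
$\E[e^Y]\le1$, and Markov's inequality gives both tails.

Section \ref{main} contains the statements and a closer comparison with
earlier work. The proofs, which rely on no cited result, are in Section
\ref{proofs}. Section \ref{apps} briefly revisits the two examples of
\cite{GI}.

\section{Main result}\label{main}

Quotients of vectors and the relations $\succeq$ and $\preceq$ are
understood coordinatewise. We write $\mathbf{x}\cdot\mathbf{y}$ for the
Euclidean inner product and $\|\mathbf{x}\|_2$ for its norm. The
following is Theorem 2.1 of \cite{GI}.

\begin{theorem}[Ghosh and I\c{s}lak]\label{thm}
Let $\bW=(W_1,\dots,W_k)$ have nonnegative coordinates with means
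$\mu_i>0$ and variances $\sigma_i^2\in(0,\infty)$, and let its moment
generating function be finite everywhere. Suppose that for some $K>0$
and each $i$ there is a coupling of $\bW$ with a vector $\bW^i$
satisfying \eqref{sb} and $\|\bW^i-\bW\|_2\le K$ almost surely. Put
$\bmu=(\mu_1,\dots,\mu_k)$, $\bsig=(\sigma_1,\dots,\sigma_k)$,
$\sigma_{(1)}=\min_i\sigma_i$ and
\[
  K_1=\frac{2K}{\sigma_{(1)}}\left\|\frac{\bmu}{\bsig}\right\|_2,
  \qquad K_2=\frac{K}{2\sigma_{(1)}}.
\]
Then for every $\bt\succeq\mathbf{0}$,
\begin{align}
  \PP\left(\frac{\bW-\bmu}{\bsig}\preceq-\bt\right)
  &\le\exp\left(-\frac{\|\bt\|_2^2}{2K_1}\right),\label{lower}\\
  \PP\left(\frac{\bW-\bmu}{\bsig}\succeq\bt\right)
  &\le\exp\left(-\frac{\|\bt\|_2^2}{2(K_1+K_2\|\bt\|_2)}\right).
  \label{upper}
\end{align}
\end{theorem}

Ghosh and I\c{s}lak mention, without proof, that the assumption on the
moment generating function can be dropped. They leave for future work a
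multivariate upper tail of order $\exp(-Ct\log t)$. A small change in
our proof gives both.

\begin{proposition}\label{prop}
Let $\bW$ have nonnegative coordinates with means $\mu_i\in(0,\infty)$,
and suppose that it admits couplings as in Theorem \ref{thm}. Let
$\bsig$ be any vector with positive coordinates, and define $K_1$ and
$K_2$ by the same formulas. Then for every $\bt\succeq\mathbf{0}$ the
bounds \eqref{lower} and \eqref{upper} hold, and so does
\begin{equation}\label{tlogt}
  \PP\left(\frac{\bW-\bmu}{\bsig}\succeq\bt\right)
  \le\exp\left(-\frac{\|\bt\|_2}{4K_2}
  \log\left(1+\frac{2K_2\|\bt\|_2}{K_1}\right)\right).
\end{equation}
\end{proposition}

\begin{remark}\label{compare}
The route through \cite{AB} runs as follows. A nonnegative linear
combination of the $W_i$ is size biased by choosing a direction at
random, as in Goldstein and Rinott \cite[Lemma 2.1]{GR}. Its moment
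generating function satisfies a differential inequality, which is
integrated on each half line \cite[Proposition 4.1]{AB}. The Chernoff
bound is then optimized \cite[Theorem 1.3]{AB} and brought into the
form of \eqref{lower} and \eqref{upper} by two further estimates
\cite[Lemmas 4.1 and 4.2]{AB}. This longer argument gives better
constants, with $K_1/2$ in place of $K_1$ in \eqref{lower} and
\eqref{upper}. Together with \cite[Corollary 2.1]{AB} it also yields
Proposition \ref{prop}. Our contribution is therefore the proof, not
the inequalities.
\end{remark}

\begin{remark}
Several ingredients below are borrowed. Exponential test functions are
used in \cite{Ch} and \cite{GG1}. The direction $\bt$ and the two
values of $\theta$ are those of \cite{GI}. The first equality in
\eqref{key} is the identity behind the construction in \cite{GR}, and
bounding the size biased variable by a shift, for both signs of
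$\theta$, is the idea of \cite{AB}. The inequalities \eqref{elem} are
classical. What we have not seen in this literature is the centering
at $h$, which lets the first inequality in \eqref{elem} replace the
differential inequality.
\end{remark}

\section{Proofs}\label{proofs}

Besides $e^x\ge1+x$, we need two facts about the exponential function:
\begin{equation}\label{elem}
  e^y\le1+ye^y\quad(y\in\mathbb{R}),\qquad\qquad
  e^x-1\le\frac{x}{1-x/2}\quad(0\le x<2).
\end{equation}
The first is $1-y\le e^{-y}$ multiplied by $e^y$. The second follows by
comparing power series, since $n!\ge2^{n-1}$.

\begin{proof}[\bf Proof of Theorem \ref{thm}]
We may assume that $r=\|\bt\|_2$ is positive. Let $\bu=\bt/r$,
$c=K/\sigma_{(1)}$ and $L=\|\bmu/\bsig\|_2$, so that $K_1=2cL$ and
$K_2=c/2$. Set
\[
  Z=\bu\cdot\frac{\bW-\bmu}{\bsig},\qquad
  Z^i=\bu\cdot\frac{\bW^i-\bmu}{\bsig},\qquad
  b_i=\frac{u_i\mu_i}{\sigma_i}\ge0.
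\]
By the Cauchy--Schwarz inequality, $|Z^i-Z|\le c$ and $\sum_ib_i\le L$.
The events in \eqref{lower} and \eqref{upper} imply $Z\le-r$ and
$Z\ge r$, respectively.

For $\theta\in\mathbb{R}$, put
\[
  h=L(e^{c\theta}-1),\qquad Y=\theta(Z-h),\qquad
  f(z)=\theta e^{\theta(z-h)}.
\]
The function $f$ is nondecreasing, whatever the sign of $\theta$. Hence
$f(Z^i)-f(Z)$ is at most the nonnegative quantity $f(Z+c)-f(Z)$, and
\eqref{sb} gives
\begin{equation}\label{key}
\begin{split}
  \E[Zf(Z)]&=\sum_{i=1}^k b_i\,\E[f(Z^i)-f(Z)]\\
  &\le L\,\E[f(Z+c)-f(Z)]=h\,\E[f(Z)].
\end{split}
\end{equation}
All terms are finite because the moment generating function is. As
$(Z-h)f(Z)=Ye^Y$, this says that $\E[Ye^Y]\le0$. Thus $\E[e^Y]\le1$ by
\eqref{elem}, and Markov's inequality yields
\begin{equation}\label{tail}
  \PP(Y\ge y)\le e^{-y}\qquad(y\in\mathbb{R}).
\end{equation}

For the upper tail, take $\theta=r/(K_1+K_2r)$. Then
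$0<c\theta/2=K_2\theta<1$, so \eqref{elem} gives
$h\le cL\theta/(1-K_2\theta)=r/2$. Therefore $Z\ge r$ implies
$Y\ge\theta r/2$, and \eqref{tail} proves \eqref{upper}.

For the lower tail, take $\theta=-r/K_1$. Then $h\ge cL\theta=-r/2$.
Therefore $Z\le-r$ implies $Y\ge|\theta|r/2$, and \eqref{tail} proves
\eqref{lower}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
We keep the notation above. The preceding proof used nothing about
$\bsig$ except positivity, and it used the moment generating function
only to reach \eqref{tail}. To prove \eqref{tail} without it, fix $y$,
let $T=\min\{Y,y\}$, and replace $f$ by the bounded nondecreasing
function
\[
  f(z)=\theta\exp\bigl(\min\{\theta(z-h),y\}\bigr).
\]
When $z$ increases by $c$, the exponent changes by an amount between
$0$ and $c\theta$. So $f(z+c)\le e^{c\theta}f(z)$ for both signs of
$\theta$. Thus \eqref{key} holds with its last equality replaced by
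$\le$, and its terms are finite because $Z$ is integrable. It now says
that $\E[Ye^T]\le0$. Since
\[
  e^T\le1+Te^T\le1+Ye^T,
\]
we get $e^y\,\PP(Y\ge y)\le\E[e^T]\le1$, which is \eqref{tail}.

The bounds \eqref{lower} and \eqref{upper} follow as before. For
\eqref{tlogt}, take $\theta=c^{-1}\log(1+r/(2L))$. Then $h=r/2$, so
\eqref{tail} gives $\PP(Z\ge r)\le e^{-\theta r/2}$, which is the right
side of \eqref{tlogt}.
\end{proof}

\section{Two applications}\label{apps}

Taking $\bsig=(1,\dots,1)$ in Proposition \ref{prop}, one can treat the
two examples of \cite{GI} without computing a variance. The couplings
are the ones used there, and they come from \cite{GG2} and \cite{Go}.

\subsection{Local dependence}

Let $(C_v)_{v\in\mathcal V}$ be a finite family of independent random
variables. For $i=1,\dots,k$, let $W_i$ be a function of
$(C_v)_{v\in\mathcal V_i}$, where $\mathcal V_i\subseteq\mathcal V$ is
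nonempty.

\begin{corollary}
Suppose that $0\le W_i\le M$ and $\mu_i>0$ for all $i$, and that each
$\mathcal V_i$ meets $\mathcal V_j$ for at most $d$ indices $j$. Then
\eqref{lower}, \eqref{upper} and \eqref{tlogt} hold with
$\bsig=(1,\dots,1)$,
\[
  K_1=2M\sqrt d\,\|\bmu\|_2\qquad\text{and}\qquad K_2=M\sqrt d/2.
\]
\end{corollary}

\begin{proof}
Replace $(C_v)_{v\in\mathcal V_i}$ by an independent sample from its
law reweighted by $W_i/\mu_i$, and let $\bW^i$ be the resulting value
of $\bW$. By independence, the law of the whole family has been
reweighted by $W_i/\mu_i$, so \eqref{sb} holds. At most $d$ coordinates
change, each by at most $M$, so we may take $K=M\sqrt d$.
\end{proof}

\subsection{Counting patterns}

Let $n\ge m\ge3$, let $\tau_1,\dots,\tau_k\in S_m$ be distinct, and let
$\pi$ be uniform on $S_n$. A \emph{window} is one of the $n$ sequences
of positions $s,s+1,\dots,s+m-1$, taken modulo $n$. Let $W_i$ count the
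windows on which the values of $\pi$ have the relative order $\tau_i$,
so that $\mu_i=n/m!$.

\begin{corollary}
For these counts, \eqref{lower}, \eqref{upper} and \eqref{tlogt} hold
with $\bsig=(1,\dots,1)$,
\[
  K_1=\frac{2\sqrt{2k}\,(2m-1)\,n}{m!}\qquad\text{and}\qquad
  K_2=\frac{2m-1}{\sqrt2}.
\]
\end{corollary}

\begin{proof}
Choose a window uniformly and independently of $\pi$, rearrange the
values in it into the order $\tau_i$, and let $\bW^i$ be the new vector
of counts. For a fixed window, the rearrangement is an $m!$-to-one map
onto the permutations that show $\tau_i$ there. It therefore produces
the law of $\pi$ conditioned on that event, and averaging over windows
gives \eqref{sb}. At most $2m-1$ windows are affected. Each window
contributes either $\mathbf 0$ or a standard basis vector to $\bW$, so
we may take $K=\sqrt2\,(2m-1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} R. Arratia and P. Baxendale, Bounded size bias coupling: a
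Gamma function bound, and universal Dickman-function behavior,
\emph{Probab. Theory Related Fields} 162 (2015), 411--429.

\bibitem{BGI} J. Bartroff, L. Goldstein and \"U. I\c{s}lak, Bounded
size biased couplings, log concave distributions and concentration of
measure for occupancy models, \emph{Bernoulli} 24 (2018), 3283--3317.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart,
\emph{Concentration Inequalities: A Nonasymptotic Theory of
Independence}, Oxford University Press, 2013.

\bibitem{Ch} S. Chatterjee, Stein's method for concentration
inequalities, \emph{Probab. Theory Related Fields} 138 (2007),
305--321.

\bibitem{CGJ} N. Cook, L. Goldstein and T. Johnson, Size biased
couplings and the spectral gap for random regular graphs, \emph{Ann.
Probab.} 46 (2018), 72--125.

\bibitem{Gh} S. Ghosh, Multivariate concentration of measure type
results using exchangeable pairs and size biasing, arXiv:1001.1396
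(2010).

\bibitem{GG1} S. Ghosh and L. Goldstein, Concentration of measures via
size-biased couplings, \emph{Probab. Theory Related Fields} 149 (2011),
271--278.

\bibitem{GG2} S. Ghosh and L. Goldstein, Applications of size biased
couplings for concentration of measures, \emph{Electron. Commun.
Probab.} 16 (2011), 70--83.

\bibitem{GI} S. Ghosh and \"U. I\c{s}lak, Multivariate concentration
inequalities with size biased couplings, arXiv:1310.5448 (2013).

\bibitem{Go} L. Goldstein, Berry--Esseen bounds for combinatorial
central limit theorems and pattern occurrences, using zero and size
biasing, \emph{J. Appl. Probab.} 42 (2005), 661--683.

\bibitem{GR} L. Goldstein and Y. Rinott, Multivariate normal
approximations by Stein's method and size bias couplings, \emph{J.
Appl. Probab.} 33 (1996), 1--17.

\end{thebibliography}

\end{document}
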